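# Exact Rates for the Log-Truncated Elastic Net and Its Concave Variants under Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yao, Yao and Zhang proposed a log-truncated elastic net for sparse learning when the data have only a $\beta$-th moment, $\beta\in(1,2)$. Their analysis gives a rate that is logarithmic in the dimension $p$, but it confines the estimator to $s$-sparse vectors. We ask what the penalty achieves without this constraint. For Lipschitz losses with linear predictors, the optimally tuned estimator has worst-case excess risk of exact order $(\sqrt{sp}/n)^{(\beta-1)/\beta}$. It is therefore uniformly consistent if and only if $sp=o(n^2)$. The lower bound persists for every criterion based on fitted values, for every symmetric convex penalty, and for deep networks. More generally, we find the rate, up to absolute constants, for every separable concave penalty. In particular, truncating the penalty logarithmically, as well as the loss, restores the minimax rate $(s\log(ep/s)/n)^{(\beta-1)/\beta}$.

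**Keywords:** infinite variance, excess risk, log-truncated loss, elastic net, concave penalties, lower bounds.

## 1 Introduction

### 1.1 Backgrounds

The logarithmic truncation of Catoni (2012) gives exponential confidence bounds under weak moment assumptions. Xu, Yao, Yao and Zhang (2023) applied it to general losses with heavy-tailed inputs and outputs. For $p\gg n$ they added an elastic net penalty and obtained an excess risk bound whose main term has order $(s\log(np)/n)^{(\beta-1)/\beta}$.

Their proof uses the covering number of the $s$-sparse vectors. It therefore applies to the minimizer under the hard constraint $\|\theta\|_0\le s$, and the penalty enters the bound only as an additional error. The usual purpose of an $\ell_1$ penalty, however, is to replace that constraint, and their stochastic gradient implementation does not impose it.

This suggests a question. *How much of the sparsity constraint can a penalty replace when the inputs are heavy-tailed?*

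### 1.2 Contributions

**The exact rate of the elastic net.** Without the constraint, the effective dimension is $\sqrt{sp}$, the geometric mean of the sparsity and the dimension. Our upper and lower bounds agree up to absolute constants in $n$, $p$, $s$ and the confidence level. The result also holds at $\beta=2$.

**A formula for every concave penalty.** To each penalty $\sum_j\omega(|\theta_j|)$ we attach an explicit effective dimension $d_\omega$ and prove matching bounds. This covers the lasso, bridge, SCAD, MCP, logarithmic and $\ell_0$ penalties, and identifies exactly which are minimax optimal.

**Changing the criterion does not help.** The lower bound holds for any function of the fitted values and any data-dependent tuning. It thus includes trimmed and median-of-means criteria. We also extend it to symmetric convex penalties and to deep neural networks (DNNs).

### 1.3 Related works

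Zhang and Zhou (2018) and Chen et al. (2021) studied log-truncated least absolute deviation (LAD) regression with $p<n$. Cherapanamjeri et al. (2022) found the minimax rate $(p/n)^{(\beta-1)/\beta}$ for mean estimation under the directional moment condition used here. Like them and Devroye et al. (2016), we prove lower bounds by placing all the information on a rare event.

The closest earlier result is due to Lecué and Mendelson (2017). They showed that, under a small-ball condition, about $\log p$ moments suffice for basis pursuit to attain the Gaussian sample size, and that nearly this many are necessary. The idea that rare large entries permit interpolation at small $\ell_1$ cost is theirs. We determine the resulting excess risk, for all sparsities and all concave penalties, and prove a matching upper bound.

Other methods for heavy-tailed designs modify the inputs or the gradients (Zhu and Zhou, 2021; Sasai and Fujisawa, 2024; Zhou et al., 2026), and so fall outside our lower bound. Tajdini et al. (2026) obtain optimal rates for linear regression with infinite-variance noise and covariates with four moments.

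Logarithmic penalties appear in Candès, Wakin and Boyd (2008), and related priors in Dalalyan and Tsybakov (2012). Our upper bound uses a special case of the Nikishin–Maurey factorization theorem (Maurey, 1974), which we prove for completeness.

### 1.4 Notations and organizations

The letters $c,C$ denote positive absolute constants that may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $1\le s\le p$, $\beta\in(1,2]$, and
$$A:=\log(ep/s),\qquad \Theta:=\{\theta\in\mathbb R^p:\|\theta\|_2\le1\},\qquad \Theta^s:=\{\theta\in\Theta:\|\theta\|_0\le s\}.$$
An estimator is a measurable function of the sample with values in $\Theta$.

Section 2 states the main results. Section 3 evaluates them for common penalties, and Section 4 treats convex penalties and DNNs. Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Estimation with log-truncated loss and main results

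### 2.1 Problem setup

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. The risk and the excess risk are
$$R(\theta):=\mathbb E\,l(Y,X^\top\theta),\qquad \mathcal E(\theta):=R(\theta)-\min_{\theta'\in\Theta^s}R(\theta').$$
We assume:

- **(C.1)** The loss $l(y,\cdot)$ is non-negative and $1$-Lipschitz for every $y$.
- **(C.2)** $\mathbb E\,l(Y,0)^\beta\le1$, and $\mathbb E|X^\top v|^\beta\le1$ for all $v\in\Theta$.

The loss need not be convex. Condition (C.1) covers the quantile, logistic and hinge losses. For the LAD loss $l(y,u)=|y-u|$, condition (C.2) is equivalent, up to constants, to the bound on $\sup_{\theta\in\Theta}\mathbb E\,l(Y,X^\top\theta)^\beta$ used by Xu et al. Other radii and moment bounds follow by rescaling.

### 2.2 Log-truncated loss and the estimators

Let $\psi$ be continuous and non-decreasing, with
$$-\log(1-x+x^\beta/\beta)\le\psi(x)\le\log(1+x+x^\beta/\beta),\qquad x\ge0. \tag{1}$$
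The penalty is $\Omega(\theta):=\sum_{j=1}^p\omega(|\theta_j|)$, where:

- **(C.3)** $\omega$ is concave and non-decreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. A jump at zero is allowed.

We study
$$\hat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\big\{\hat R_\alpha(\theta)+\rho\|\theta\|_2^2+\gamma\Omega(\theta)\big\},\qquad \hat R_\alpha(\theta):=\frac1{n\alpha}\sum_{i=1}^n\psi\big(\alpha\,l(Y_i,X_i^\top\theta)\big). \tag{2}$$
The choice $\omega(t)=t$ is the log-truncated elastic net.

Define the *effective dimension* of the penalty by
$$d_\omega:=sA\max_{1\le a\le\sqrt{p/s}}\frac{w(a)}{\log(ea)},\qquad w(a):=\frac{\omega(s^{-1/2})}{\omega(s^{-1/2}/a)}. \tag{3}$$
Here $w(a)$ is the number of coefficients of size $s^{-1/2}/a$ that cost as much as one coefficient of size $s^{-1/2}$. Concavity gives $1\le w(a)\le a$, and hence $sA\le d_\omega\le2\sqrt{sp}$.

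### 2.3 Main results

For $\delta\in(0,1/6]$, put
$$k:=d_\omega+\log(2/\delta),\qquad \tau:=\min\{1,k/n\}^{(\beta-1)/\beta},\qquad \Omega^*:=s\,\omega(s^{-1/2}).$$

**Theorem 1.** *Assume (C.1)–(C.3). There is an absolute constant $C_0$ such that, if*
$$\alpha=(k/n)^{1/\beta},\qquad \gamma=C_0\tau/\Omega^*,\qquad 0\le\rho\le\tau,$$
*then, with probability at least $1-\delta$, every minimizer in (2) satisfies $\mathcal E(\hat\theta_n)\le C\tau$.*

The lower bound uses only one property of (2). Call $\theta\in\Theta$ *dominated* if some $\theta'$ satisfies
$$X_i^\top\theta'=X_i^\top\theta\ \text{ for all } i\le n,\qquad \Omega(\theta')<\Omega(\theta),\qquad \|\theta'\|_2<\|\theta\|_2.$$
Let $F$ be any real-valued function, and let $\rho,\gamma\ge0$ be not both zero. Then every minimizer over $\Theta$ of
$$F(X_1^\top\theta,\dots,X_n^\top\theta)+\rho\|\theta\|_2^2+\gamma\Omega(\theta) \tag{4}$$
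is undominated, even if $F$, $\rho$ and $\gamma$ depend on the data.

**Theorem 2.** *Take the LAD loss and assume (C.3).*

*(a) For every estimator $\hat\theta$ there is a distribution satisfying (C.2), with $Y=X^\top\theta^*$ for some $\theta^*\in\Theta^s$, under which*
$$\mathcal E(\hat\theta)\ge c\min\Big\{1,\frac{sA+\log(2/\delta)}n\Big\}^{(\beta-1)/\beta}$$
*with probability at least $\delta$.*

*(b) If $\hat\theta$ is always undominated, there is such a distribution under which $\mathcal E(\hat\theta)\ge c\tau$ with probability at least $\delta$.*

Part (a) is a minimax bound of a standard type. Part (b) and Theorem 1 show that $\tau$ is the exact worst-case rate of (2), and that no criterion of the form (4) improves on it.

**Remark.** The quantity $\sqrt{sp}$ has a simple source. Suppose that $m$ observations are informative, with outputs of unit size. A bound on directional moments allows each of them to have an entry of size $\sqrt p$ in a random irrelevant coordinate. Fitting the outputs through these entries has $\ell_1$ cost $m/\sqrt p$, whereas the true vector costs $\sqrt s$. The two fits have identical losses, and the penalty prefers the wrong one until $m$ reaches order $\sqrt{sp}$.

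## 3 Examples for Theorems 1 and 2: concave penalties

**Table 1.** Effective dimensions, up to absolute constants.

| Penalty | $\omega(t)$ | $d_\omega$ |
|---|---|---|
| Lasso, elastic net | $t$ | $\sqrt{sp}$ |
| Bridge, $0<q\le1$ | $t^q$ | $sA+s(p/s)^{q/2}$ |
| Capped $\ell_1$, SCAD, MCP, flat beyond $\kappa\le s^{-1/2}$ | $\asymp\min\{t,\kappa\}$ | $sA+s\kappa\sqrt p$ |
| $\ell_0+\ell_1$, $1\le a_0\le\sqrt{p/s}$ | $t+\mathbf 1\{t>0\}/(a_0\sqrt s)$ | $sA\,a_0/\log(ea_0)$ |
| Logarithmic | $\log(1+\sqrt p\,t)$ | $sA$ |
| $\ell_0$ | $\mathbf 1\{t>0\}$ | $sA$ |

To check the table, note that $\log(e\sqrt{p/s})\asymp A$.

- In the first two rows, $w(a)=a^q$. The ratio in (3) is log-convex in $\log a$, so its maximum is at an endpoint.
- In the third row, $w(a)\asymp\max\{1,a\kappa\sqrt s\}$, and in the fourth, $w(a)\asymp\min\{a,a_0\}$. Both entries follow because $a/\log(ea)$ is increasing.
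- In the fifth row, $w(a)\le1+\log_2a$, and in the last, $w(a)=1$.

**Corollary 3 (Elastic net).** *Under (C.1)–(C.2), the optimally tuned log-truncated elastic net has worst-case excess risk of order*
$$\min\Big\{1,\frac{\sqrt{sp}+\log(2/\delta)}n\Big\}^{(\beta-1)/\beta}.$$
*It can be tuned to be uniformly consistent if and only if $sp/n^2\to0$.*

**Corollary 4 (Optimal penalties).** *A family of penalties attains the minimax rate of Theorem 2(a), for all $n$ and $\delta$, if and only if $w(a)/\log(ea)$ is uniformly bounded on $[1,\sqrt{p/s}]$. In particular, for $\omega(t)=\log(1+\sqrt p\,t)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta_n)\le C\Big(\frac{s\log(ep/s)+\log(2/\delta)}n\Big)^{(\beta-1)/\beta}.$$

Both corollaries follow directly from the two theorems and Table 1. For linear predictors, the last bound improves the sparse bound of Xu et al. in three ways. It needs no sparsity constraint, contains no $\log n$, and does not involve $\mathbb E\|X\|_2^\beta$.

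## 4 Further examples: convex penalties and regressions via DNN

In this section the loss is LAD and $p\ge400s$. Let $P_0$ be the distribution of Appendix A.3 with $a=w=\sqrt{p/s}$. It satisfies (C.2), and an $s$-sparse linear predictor has risk zero under it. Put
$$\tau_0:=\min\{1,\sqrt{sp}/n\}^{(\beta-1)/\beta}.$$

The next result shows that no symmetric convex penalty, such as SLOPE or the $k$-support norm, has a better rate than the elastic net.

**Theorem 5.** *Under $P_0$, the following holds with probability at least $0.9$. For all $\alpha,\rho>0$ and every convex $J:\mathbb R^p\to\mathbb R$ invariant under signed permutations, every minimizer $\hat\theta$ of $\hat R_\alpha+J+\rho\|\cdot\|_2^2$ over $\Theta$ satisfies $\mathcal E(\hat\theta)\ge c\tau_0$.*

Now consider networks
$$f_\theta(x)=W_L\sigma_L(\cdots W_1\sigma_1(W_0x)),\qquad \theta=(W_0,\dots,W_L),$$
with arbitrary widths and $1$-Lipschitz activations. The parameter set is given by $\|\theta\|_2\le r$ and $\|W_j\|_{\rm op}\le W$ for $1\le j\le L$, where $rW^L\ge1$. Xu et al. also impose a sparsity constraint on the weights. It cannot be dropped.

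**Theorem 6.** *Suppose $p\ge400s(rW^L)^4$. Under $P_0$, the following holds with probability at least $0.9$. For all $\alpha,\rho,\gamma>0$, every minimizer $\hat\theta$ of*
$$\frac1{n\alpha}\sum_{i=1}^n\psi\big(\alpha|Y_i-f_\theta(X_i)|\big)+\rho\|\theta\|_2^2+\gamma\|\theta\|_1$$
*over this parameter set has LAD risk at least $c\tau_0$.*

## 5 Discussion and future study

Truncating the loss limits the influence of a large residual. It does not prevent a large input from removing a residual at almost no cost in the penalty. Formula (3) measures this second effect.

Our bounds are worst-case bounds for global minimizers. They are not computational lower bounds, and they do not cover procedures that clip the inputs or use data-dependent coordinate weights. Finding the exact rate after standardizing the columns would be of interest. We also do not prove an upper bound matching Theorem 6 for deep networks.

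## References

- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- E. Candès, M. Wakin and S. Boyd (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* 14.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- P. Chen, X. Jin, X. Li and L. Xu (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electron. J. Stat.* 15.
- Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett and M. Jordan (2022). Optimal mean estimation without a variance. *COLT*.
- A. Dalalyan and A. Tsybakov (2012). Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. System Sci.* 78.
- L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
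- G. Lecué and S. Mendelson (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.
- B. Maurey (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- T. Sasai and H. Fujisawa (2024). Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336.
- S. Shalev-Shwartz and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson (2026). Optimal linear regression without a variance. arXiv:2611.27983.
- L. Xu, F. Yao, Q. Yao and H. Zhang (2023). Non-asymptotic guarantees for robust statistical learning under infinite variance assumption. *J. Mach. Learn. Res.* 24. arXiv:2201.03182.
- L. Zhang and Z.-H. Zhou (2018). $\ell_1$-regression with heavy-tailed distributions. *NeurIPS*.
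- K. Zhou, X. Zhang, W. Zhang and D. Wang (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
- Z. Zhu and W. Zhou (2021). Taming heavy-tailed features by shrinkage. *AISTATS*.

## Appendix A. Proofs

By (C.3), $\omega$ is subadditive and $\omega(xt)\ge x\,\omega(t)$ for $x\in[0,1]$. We use both facts without comment. The $\varepsilon_i$ are independent uniform signs, independent of the data.

### A.1 Useful lemmas

We use two published inequalities.

*Contraction* (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For a bounded set $T\subset\mathbb R^n$ and $1$-Lipschitz functions $\phi_i$,
$$\mathbb E\sup_{v\in T}\sum_i\varepsilon_i\phi_i(v_i)\le\mathbb E\sup_{v\in T}\sum_i\varepsilon_iv_i.$$

*Concentration* (Bousquet, 2002). For i.i.d. $Z_i$ and a separable class of $[0,1]$-valued functions, let $S=\sup_f\sum_i(\mathbb Ef-f(Z_i))$ and $v=\sup_fn\mathbb Ef^2$. With probability at least $1-e^{-x}$,
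$$S\le\mathbb ES+\sqrt{2x(v+2\mathbb ES)}+x/3\le2\mathbb ES+v+2x. \tag{5}$$

The first lemma controls the variances of all coordinates by removing a single rare event.

**Lemma 7.** *Under (C.2), for every $\alpha>0$ there is a Borel set $G\subset\mathbb R^p$ such that*
$$\mathbb P(X\notin G)\le3\alpha^\beta,\qquad \max_j\mathbb E\big[\alpha^2X_j^2\mathbf 1_G(X)\big]\le3\alpha^\beta,$$
*where $X_j$ denotes the $j$-th coordinate of $X$.*

*Proof.* For a probability vector $\nu$, let $\Phi(\nu):=\mathbb E(1+\sum_j\nu_jX_j^2)^{\beta/2}$. With independent standard Gaussians $g_j$, condition (C.2) and Jensen's inequality give
$$\mathbb E\Big(\sum_j\nu_jX_j^2\Big)^{\beta/2}=\frac{\mathbb E|\sum_j\sqrt{\nu_j}\,g_jX_j|^\beta}{\mathbb E|g_1|^\beta}\le\frac{\mathbb E(\sum_j\nu_jg_j^2)^{\beta/2}}{\mathbb E|g_1|^\beta}\le\frac\pi2.$$
Thus $\Phi\le3$. By dominated convergence $\Phi$ is continuous, so it has a maximizer $\nu$. Put $\varrho^2:=1+\sum_j\nu_jX_j^2$.

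Move $\nu$ towards the $j$-th vertex of the simplex. The integrand is concave along this segment, so its difference quotients increase as the step decreases to zero. By monotone convergence and maximality,
$$\mathbb E\big[\varrho^{\beta-2}(1+X_j^2-\varrho^2)\big]\le0.$$
Hence $\mathbb E[\varrho^{\beta-2}X_j^2]\le\mathbb E\varrho^\beta\le3$. Take $G=\{\varrho\le1/\alpha\}$. The first claim is Markov's inequality, and the second holds because $\varrho^{\beta-2}\ge\alpha^{2-\beta}$ on $G$. ∎

The next lemma is the main estimate. Its proof truncates each input coordinate at a level determined by the size of the corresponding coefficient.

**Lemma 8.** *Let $k\ge d_\omega$. Let $(U_i,\phi_i)$ be i.i.d., where $U_i\in\mathbb R^p$ satisfies $n\mathbb EU_{ij}^2\le3k$ for all $j$, and $\phi_i:\mathbb R\to[0,1]$ is $1$-Lipschitz. For $K\ge1$, put $\Theta_K:=\{\theta\in\Theta:\Omega(\theta)\le K\Omega^*\}$. Then*
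$$\mathbb E\sup_{\theta\in\Theta_K}\sum_{i=1}^n\varepsilon_i\phi_i(U_i^\top\theta)\le CKk.$$

*Proof.* **Step 1: levels.** Let $m^*:=\lfloor\log_2\sqrt{p/s}\rfloor$ and $t_m:=2^{-m}s^{-1/2}$ for $0\le m\le m^*$. There are at most $A$ levels, and $t_{m^*}^2\le4/p$.

Given $\theta$, let $m(j)$ be the largest $m\le m^*$ with $|\theta_j|\le t_m$, and set $m(j)=0$ if $|\theta_j|>t_0$. Put $c_j:=|\theta_j|/t_{m(j)}$. Then $c_j>1/2$ whenever $m(j)<m^*$. Define
$$N_{jm}:=\sum_i\mathbf 1\{t_m|U_{ij}|>1\},\qquad T_{jm}:=N_{jm}+\Big|\sum_i\varepsilon_it_mU_{ij}\mathbf 1\{t_m|U_{ij}|\le1\}\Big|,$$
$$V_i(\theta):=\sum_j\theta_jU_{ij}\mathbf 1\{t_{m(j)}|U_{ij}|\le1\}.$$
The number of indices $i$ with $V_i(\theta)\ne U_i^\top\theta$ is at most
$$\sum_jN_{j,m(j)}\le\sum_jN_{jm^*}+2\sum_jc_jT_{j,m(j)}.$$
At each such index, replacing $U_i^\top\theta$ by $V_i(\theta)$ changes $\phi_i$ by at most one. Moreover,
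$$\mathbb E\sum_jN_{jm^*}\le3kp\,t_{m^*}^2\le12k,\qquad \sum_i\varepsilon_iV_i(\theta)\le\sum_jc_jT_{j,m(j)}.$$
Applying contraction to the vectors $(V_i(\theta))_{i\le n}$, conditionally on the data, gives
$$\mathbb E\sup_{\Theta_K}\sum_i\varepsilon_i\phi_i(U_i^\top\theta)\le12k+3\,\mathbb E\sup_{\Theta_K}\sum_jc_jT_{j,m(j)}. \tag{6}$$

**Step 2: tails.** For $\lambda>0$, we have $\cosh(\lambda z)\le1+e^\lambda z^2$ if $|z|\le1$, and $e^\lambda\le1+e^\lambda z^2$ if $|z|>1$. Take $\lambda_m:=(m+1)\log2$. Treating the two signs of the absolute value in $T_{jm}$ separately, we get
$$\mathbb Ee^{\lambda_mT_{jm}}\le2\big(1+2^{m+1}t_m^2\,\mathbb EU_{1j}^2\big)^n\le2\exp(6k2^{-m}/s).$$
Set
$$x_m:=\frac{6k2^{-m}/s+2A}{\lambda_m},\qquad D_{jm}:=(T_{jm}-x_m)_+.$$
Then $\mathbb Ee^{\lambda_m(T_{jm}-x_m)}\le2e^{-2A}$. Since $\lambda_m\ge\log2$, it follows that
$$\sum_{j,m}\mathbb E(D_{jm}+D_{jm}^2)\le CpAe^{-2A}\le Cs. \tag{7}$$

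**Step 3: comparison with the penalty.** Concavity, and definition (3) at $a=2^m$, give respectively
$$\frac{k2^{-m}}s\le\frac{k\,\omega(t_m)}{\Omega^*},\qquad \frac A{m+1}\le\frac{d_\omega}{s\,w(2^m)}\le\frac{k\,\omega(t_m)}{\Omega^*}.$$
Thus $x_m\le12k\,\omega(t_m)/\Omega^*$. In particular, $x_0\le12k/s$.

If $|\theta_j|\le t_0$, then $c_j\le1$ and $c_j\,\omega(t_{m(j)})\le\omega(|\theta_j|)$. Therefore
$$c_jT_{j,m(j)}\le12k\,\omega(|\theta_j|)/\Omega^*+D_{j,m(j)}.$$
If $|\theta_j|>t_0$, then $1<c_j\le c_j^2=s\theta_j^2$. Therefore
$$c_jT_{j0}\le c_jx_0+c_j^2+D_{j0}^2\le(12k+s)\theta_j^2+D_{j0}^2.$$
Summing over $j$, for every $\theta\in\Theta_K$ we obtain
$$\sum_jc_jT_{j,m(j)}\le12Kk+12k+s+\sum_{j,m}(D_{jm}+D_{jm}^2).$$
The lemma follows from (6), (7) and $s\le k$. ∎

### A.2 The proof of Theorem 1

Write $l_\theta:=l(Y,X^\top\theta)$. By (C.1)–(C.2), $\mathbb El_\theta^\beta\le4$ and $R(\theta)\le2$ on $\Theta$. We may therefore assume $k\le n$. Then $n\alpha^\beta=k$ and $\tau=\alpha^{\beta-1}=k/(n\alpha)$.

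For $x\ge0$, put $\bar x:=\min\{x,1\}$ and $\chi(x):=\bar x-\bar x^\beta/\beta$. The function $\chi$ is $1$-Lipschitz and satisfies
$$0\le\chi(x)\le\bar x,\qquad x-x^\beta/\beta\le\chi(x)\le\psi(x).$$
The last inequality holds because $\psi(x)\ge\psi(\bar x)\ge-\log(1-\chi(x))$ by (1).

Take $G$ from Lemma 7 and define $h_\theta(X,Y):=\mathbf 1_G(X)\chi(\alpha l_\theta)$. Then
$$\mathbb Eh_\theta\ge\alpha R(\theta)-7\alpha^\beta,\qquad n\mathbb Eh_\theta^2\le n\alpha^\beta\,\mathbb El_\theta^\beta\le4k. \tag{8}$$
We can write $h_\theta(X_i,Y_i)=\phi_i(U_i^\top\theta)$, where
$$U_i:=\alpha X_i\mathbf 1_G(X_i),\qquad \phi_i(u):=\mathbf 1_G(X_i)\,\chi\big(\alpha\,l(Y_i,u/\alpha)\big).$$
These satisfy the assumptions of Lemma 8. By symmetrization,
$$\mathbb E\sup_{\Theta_K}\sum_i\big(\mathbb Eh_\theta-h_\theta(X_i,Y_i)\big)\le CKk.$$
Apply (5) with $x=K+\log(2/\delta)$ and take a union bound over $K=1,2,\dots$. With probability at least $1-\delta/2$, for all $\theta\in\Theta$,
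$$\sum_i\big(\mathbb Eh_\theta-h_\theta(X_i,Y_i)\big)\le C_0k\big(1+\Omega(\theta)/\Omega^*\big).$$
This defines the absolute constant $C_0$. Since $n\alpha\hat R_\alpha(\theta)\ge\sum_ih_\theta(X_i,Y_i)$, inequality (8) yields
$$R(\theta)\le\hat R_\alpha(\theta)+\gamma\Omega(\theta)+(C_0+7)\tau\qquad\text{for all }\theta\in\Theta. \tag{9}$$

Let $\theta^*$ minimize $R$ over $\Theta^s$. As in Catoni (2012), the upper bound in (1) gives
$$\mathbb E\exp\big(n\alpha\hat R_\alpha(\theta^*)\big)\le\exp\big(n\alpha R(\theta^*)+4k\big).$$
Hence $\hat R_\alpha(\theta^*)\le R(\theta^*)+5\tau$ with probability at least $1-\delta/2$. By Jensen's inequality, $\Omega(\theta^*)\le s\,\omega(\|\theta^*\|_1/s)\le\Omega^*$. On both events, (9) and the definition of $\hat\theta_n$ give
$$R(\hat\theta_n)\le\hat R_\alpha(\theta^*)+\rho+\gamma\Omega^*+(C_0+7)\tau\le R(\theta^*)+(2C_0+13)\tau.\qquad∎$$

### A.3 A distribution with decoy coordinates

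Fix numbers $20\le w\le a\le\sqrt{p/s}$. Define
$$b:=\lfloor a^2/2\rfloor,\qquad g:=\Big\lfloor\frac p{sa^2}\Big\rfloor,\qquad h:=\lfloor w/20\rfloor,\qquad u:=\max\Big\{1,\Big\lfloor\frac{\log(p/s)}{8\log(2a)}\Big\rfloor\Big\},$$
and put $\eta:=\min\{1,shu/(100n)\}$ and $M:=\eta^{-1/\beta}$. These choices give
$$\sqrt b\ge\frac a2,\qquad \frac h{\sqrt b}\le\frac1{10},\qquad \frac hb\le\frac1{5a}\le\frac1{100},\qquad shu\ge\frac{c\,sAw}{\log(ea)}. \tag{10}$$

Form $s$ disjoint blocks of coordinates. Each block contains one *signal* coordinate and $g$ groups of $b$ *decoy* coordinates. This is possible because $1+gb\le p/s$.

With probability $1-\eta$, set $(X,Y)=(0,0)$. Otherwise call the observation *active* and generate it as follows.

1. Choose a block and a sign $\xi$ uniformly. Set $Y=M\xi$, and set the signal coordinate of that block to $M\sqrt s\,\xi$.
2. Independently in each group of that block, choose one decoy uniformly. Set it to $\pm M\sqrt{sb}$ with an independent uniform sign.
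3. Set all other coordinates to zero.

Given that the observation is active, the coordinates are centered and uncorrelated, with variances at most $M^2$. Thus $\mathbb E|X^\top v|^\beta\le\eta M^\beta=1$ for $v\in\Theta$. Also $\mathbb E|Y|^\beta=1$, so (C.2) holds.

Let $\theta^*$ equal $s^{-1/2}$ on the signal coordinates and zero elsewhere. Then $Y=X^\top\theta^*$, so $\mathcal E=R$. Write $\theta_B$ for the signal coefficient of block $B$. Averaging over the decoy signs and using Jensen's inequality gives
$$\mathcal E(\theta)\ge\frac{\eta M}s\sum_B|1-\sqrt s\,\theta_B|,\qquad \eta M=\eta^{(\beta-1)/\beta}. \tag{11}$$

Call a block *replaceable* if, in the $n\times p$ design matrix, its signal column equals $b^{-1/2}$ times a signed sum of at most $h$ distinct decoy columns of that block. An empty sum is allowed.

**Lemma 9.** *With probability at least $0.9$, at least $3s/4$ blocks are replaceable.*

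*Proof.* Fix a block. By Markov's inequality, it receives more than $hu$ active observations with probability at most $1/100$. Condition on which observations it receives, and suppose there are at most $hu$. Partition them into at most $h$ nonempty sets of size at most $u$.

It suffices to find, for each set $I$, a decoy column that equals $\pm\sqrt b$ times the signal column on $I$, with one common sign, and vanishes elsewhere.

If $u=1$, the first group provides these columns unless two observations choose the same decoy. This has probability at most $h^2/(2b)\le1/100$.

If $u\ge2$, then $(2a)^{2u}\le(p/s)^{1/4}$ and $g\ge p/(2sa^2)\ge(p/s)^{3/4}$. A given group provides a column for a given $I$ with probability at least
$$(2b)^{-u}(1-1/b)^{hu}\ge(8b)^{-u}\ge(2a)^{-2u}\ge(p/s)^{-1/4}.$$
The groups are independent, so the probability that some $I$ has no column is at most $he^{-\sqrt{p/s}}\le ae^{-a}\le1/100$.

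Each block therefore fails to be replaceable with probability at most $1/50$. By Markov's inequality, more than $s/4$ blocks fail with probability at most $0.08$. ∎

### A.4 The proof of Theorem 2

**Part (a).** It suffices to prove the bound for each of the two terms separately.

For the confidence term, let $\eta:=\min\{1/2,\log(1/\delta)/(2n)\}$ and $M:=\eta^{-1/\beta}$. For a fixed sign $\zeta$, let $(X,Y)=M(e_1,\zeta)$ with probability $\eta$, and $(0,0)$ otherwise. Choose $\zeta$ so that $\zeta\hat\theta_1\le0$ on the all-zero sample. This sample has probability $(1-\eta)^n\ge e^{-2n\eta}\ge\delta$, and on it $\mathcal E(\hat\theta)\ge\eta M$.

For the term $sA$, form $s$ blocks of $D:=\lfloor p/s\rfloor$ coordinates. Let
$$\eta:=\min\{1,s\log(1+D/16)/n\},\qquad M:=\eta^{-1/\beta}.$$
Draw $\theta^*$ with one entry $\pm s^{-1/2}$ in each block, with independent uniform positions and signs. With probability $\eta$, choose a block uniformly and fill it with independent uniform entries $\pm M\sqrt s$, leaving the rest of $X$ zero. Otherwise set $X=0$. Put $Y=X^\top\theta^*$. As in A.3, condition (C.2) holds, and
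$$\mathcal E(\theta)\ge\mathbb E\big[\operatorname{sign}(Y)(Y-X^\top\theta)\big]=\eta M\big(1-\langle\theta,\theta^*\rangle\big).$$

Consider a block with $m\ge1$ active observations. Given the inputs, the possible outputs partition its $2D$ signed coordinates into at most $2^m$ classes. If the observed class has size $N$, the posterior mean of this block of $\theta^*$ has squared norm $1/(sN)$. Moreover,
$$\mathbb E[1/N\mid\text{inputs}]\le\frac{2^m}{2D}\le\frac{2^m-1}D.$$
If $m=0$, the posterior mean is zero. Since $\mathbb E2^m\le e^{n\eta/s}$, summing over the blocks gives
$$\mathbb E\big\|\mathbb E[\theta^*\mid\text{data}]\big\|_2^2\le\frac{e^{n\eta/s}-1}D\le\frac1{16}.$$
Thus $\mathbb E\langle\hat\theta,\theta^*\rangle\le1/4$. Markov's inequality for $1+\langle\hat\theta,\theta^*\rangle\ge0$ shows that $\langle\hat\theta,\theta^*\rangle<1/2$ with probability at least $1/6$. The same then holds for some fixed $\theta^*$, and on this event $\mathcal E(\hat\theta)\ge\eta M/2$. Since $\log(1+D/16)\ge cA$, part (a) follows.

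**Part (b).** Let $a$ attain the maximum in (3), and put $w:=w(a)\le a$. If $w<20$, then $d_\omega\le20sA$ and part (a) suffices. Otherwise use the distribution of A.3. By (10), $\eta\ge c\min\{1,d_\omega/n\}$.

Work on the event of Lemma 9, and let $\theta\in\Theta$ be undominated. At most $s/4$ blocks of $\theta$ have Euclidean norm above $2/\sqrt s$. Hence at least $s/2$ blocks are replaceable and have norm at most $2/\sqrt s$.

Suppose that $t:=\theta_B\ge1/(2\sqrt s)$ in one such block. Define $\theta'$ by setting the signal coefficient to zero and adding $\pm t/\sqrt b$ to the coefficients of the replacing decoys, with the signs of the replacement. All fitted values are unchanged. Since $t\le2/\sqrt s$,
$$\Omega(\theta')-\Omega(\theta)\le h\,\omega\Big(\frac4{a\sqrt s}\Big)-\omega\Big(\frac1{2\sqrt s}\Big)\le\Big(\frac{4h}w-\frac12\Big)\omega(s^{-1/2})<0.$$
By Cauchy–Schwarz and (10),
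$$\|\theta'\|_2^2-\|\theta\|_2^2\le-t^2+\frac{2t}{\sqrt b}\cdot\frac{2\sqrt h}{\sqrt s}+\frac{ht^2}b\le t^2\Big(-1+8\sqrt{\frac hb}+\frac hb\Big)<0. \tag{12}$$
So $\theta$ is dominated, a contradiction.

Therefore $\sqrt s\,\theta_B<1/2$ in at least $s/2$ blocks, and (11) gives
$$\mathcal E(\theta)\ge\eta M/4\ge c\min\{1,d_\omega/n\}^{(\beta-1)/\beta}.$$
The confidence term is supplied by part (a). ∎

### A.5 The proof of Theorem 5

Under $P_0$, (10) gives $\eta M\ge c\tau_0$. Work on the event of Lemma 9, and suppose that $\hat\theta_B\ge1/(2\sqrt s)$ in a replaceable block.

Define $\theta'$ by replacing this whole block with the coefficients $\pm1/\sqrt{sb}$ on the replacing decoys and zeros elsewhere. The residuals of the block's observations become zero, and the other residuals are unchanged. Hence $\hat R_\alpha(\theta')\le\hat R_\alpha(\hat\theta)$.

The new block has $\ell_1$ norm at most $h/\sqrt{sb}\le1/(10\sqrt s)<\hat\theta_B$. Thus $\|\theta'\|_2<\|\hat\theta\|_2$.

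It also follows that $\theta'$ is a convex combination of signed permutations of $\hat\theta$. Indeed, averaging over signs sets the block's decoy coefficients to zero. Signed permutations within the block then give the vectors $\pm\hat\theta_Be_j$, whose convex hull contains the new block. Therefore $J(\theta')\le J(\hat\theta)$, which contradicts minimality because $\rho>0$.

So $\sqrt s\,\hat\theta_B<1/2$ in at least $3s/4$ blocks, and (11) proves the claim. ∎

### A.6 The proof of Theorem 6

Put $\Lambda:=W^L$. The network output is a $\Lambda$-Lipschitz function of $W_0x$. The assumption gives $a\ge20(\Lambda r)^2$, so $\Lambda r\sqrt{h/b}\le1/10$ by (10).

Work on the event of Lemma 9 and take any minimizer. At least $s/2$ blocks are replaceable and have a corresponding submatrix of $W_0$ with Frobenius norm at most $2r/\sqrt s$. In such a block, let $v$ be the column of $W_0$ that multiplies the signal coordinate.

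Suppose that $\|v\|_2\ge1/(2\Lambda\sqrt s)$. Set this column to zero and add $\pm v/\sqrt b$ to the columns of the replacing decoys. Every $W_0X_i$ is unchanged. The $\ell_1$ norm changes by at most $(h/\sqrt b-1)\|v\|_1<0$. As in (12), the squared Euclidean norm changes by at most
$$\|v\|_2^2\Big(-1+8\Lambda r\sqrt{\frac hb}+\frac hb\Big)<0.$$
The new network is feasible and has a smaller objective, a contradiction.

Hence $\|v\|_2<1/(2\Lambda\sqrt s)$. For a fresh active observation in this block, flipping $\xi$ with the decoys held fixed changes $Y$ by $2M$. It changes the prediction by at most $2\Lambda M\sqrt s\,\|v\|_2\le M$. The two absolute residuals thus sum to at least $M$, so the conditional risk is at least $M/2$. Summing over these blocks gives a risk of at least $\eta M/4\ge c\tau_0$. ∎
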